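# Purely Private Aggregation on Trust Graphs: The Square of the Lovász Number Suffices and Can Be Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

In many federated systems, each data holder trusts a few partners and nobody else. Ghazi, Kumar, Manurangsi and Wang modelled this situation by differential privacy on a trust graph. They left the error of summation open, with a gap that can reach $\sqrt q$ for $q$ workers. We approach the problem with a protocol in which masked values and their masks travel along different routes.

Let $\vartheta$ be the Lovász number of the graph of overlapping trust sets. We give an $\varepsilon$-differentially private algorithm for $d$-dimensional sums with mean squared error $O(\vartheta^2d^2/\varepsilon^2)$, regardless of the number of workers. We also construct graphs on which every interactive protocol pays this square. More generally, when workers hold enough records, the worst case over graphs with at most $q$ workers and $\vartheta\le t$ is

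$$\Theta\Big(\frac{td}{\varepsilon^2}\min\Big\{td,\ d+\log\frac qt,\ \log\frac1\delta\Big\}\Big),$$

with absolute constants. In particular, pure and approximate privacy can differ by an unbounded factor even for a sum of bits. The results are information-theoretic, and we do not claim that the data-independent preprocessing is efficient.

## 1 Introduction

Federated learning repeatedly adds up quantities, such as gradients and sufficient statistics, that their owners do not wish to reveal. Trust among the owners is seldom uniform. A hospital may have confidentiality agreements with a laboratory and an insurer, while the laboratory has agreements with two other hospitals. No participant is acceptable to all as a curator, yet treating everyone as hostile wastes the agreements that exist.

Ghazi et al. (2025) formalized this setting with a *trust graph*. Each worker's data must remain differentially private against the coalition of all its non-neighbors. The complete graph gives the central model and the edgeless graph gives the local model.

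Private summation is well studied in the local model (Beimel et al., 2008; Chan et al., 2012), in the shuffle model (Cheu et al., 2019), and with correlated noise (Sabater et al., 2022; Allouah et al., 2024; Pathegama et al., 2026). For trust graphs, Ghazi et al. bounded the mean squared error above in terms of the fractional domination number and below in terms of the packing number. They showed that these quantities can differ by a factor of order $\sqrt q$, and left the gap open.

Our protocol resembles the aggregation step of Gu et al. (2020) for vertically partitioned data. They add masked values along one tree and add the masks along a *significantly different* tree, which shares no nontrivial cluster with the first. Their protection comes from the way two routes cross. The rows and columns of a grid form such a pair of trees, and the same grid is the gap example of Ghazi et al. Our protocol uses the crossings between trust sets. However, its second route cannot simply subtract the masks, since an exact sum is not differentially private.

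We therefore let the second route *test* the masks. Wherever two trust sets cross, a worker in both accepts or rejects the corresponding pair of masks. The surviving masks nearly cancel, while each stays hidden from its owner's adversary. Our contributions are as follows.

1. We propose lattice-masked aggregation (LMA), which runs these tests on increasingly coarse lattices. It achieves pure privacy with an error bound independent of the number of workers.
2. We prove a lower bound for arbitrary interactive protocols that is quadratic in the Lovász number on suitable graphs.
3. We determine the worst-case error jointly in the Lovász number, the number of workers, the dimension and both privacy parameters, up to absolute constants.

**Notations.**

- $q,n,d$: the number of workers, the records per worker, and the dimension.
- $N_\ell$: worker $\ell$ together with its neighbors in the trust graph $G$.
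- $H$: the *overlap graph*, in which $i\ne j$ are adjacent when $N_i\cap N_j\ne\emptyset$.
- $\vartheta$: the Lovász number of $H$.
- $x_\ell,\ b^\ell$: the local sum and the mask of worker $\ell$.
- $c,C$: positive absolute constants that may change between occurrences.

Logarithms are natural, and $\log(1/0)=\infty$.

## 2 Two-Route Aggregation for Trust Graphs

This section states the problem, recalls the Lovász number, describes the two routes, and presents the algorithms.

### 2.1 Problem Statement

Worker $\ell$ holds $n$ records in the Euclidean unit ball of $\mathbb R^d$, with sum $x_\ell$. A protocol has finitely many rounds of private messages and broadcasts, which may be real-valued. Workers use independent private coins. At the end, an estimate $\widehat S$ of $\sum_\ell x_\ell$ is broadcast.

**Definition 1 (Trust graph privacy; Ghazi et al., 2025).** The *outside view* of $\ell$ consists of the data, coins and messages of the workers outside $N_\ell$, together with all broadcasts. A protocol is $(\varepsilon,\delta)$-private on $G$ if, for every $\ell$ and all data of the other workers, this view is $(\varepsilon,\delta)$-differentially private under replacement of one record of $\ell$.

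Ghazi et al. do not list coins in the view. This does not affect our results, because our lower bounds never use them.

Let $\mathcal R(G)$ be the infimum, over private protocols, of the worst-case value of $\mathbb E\|\widehat S-\sum_\ell x_\ell\|^2$. Dividing by $(qn)^2$ gives the error of federated mean estimation, which is also the excess empirical risk for the loss $\|w-x\|^2$.

> **Goal:** Find the best bound on $\mathcal R(G)$ that the Lovász number of the overlap graph can guarantee, including in the pure case $\delta=0$.

### 2.2 Brief Review of the Lovász Number

An *orthonormal representation* of $H$ assigns unit vectors $u_\ell$ to the vertices so that distinct non-adjacent vertices receive orthogonal vectors. Lovász (1979) defined

$$\vartheta=\min\ \max_\ell\ \langle e,u_\ell\rangle^{-2},\tag{1}$$

where the minimum is over representations and unit vectors $e$. He showed that $\vartheta$ lies between the independence number and the fractional clique cover number of $H$. Each $N_\ell$ is a clique of $H$. Hence $\vartheta$ lies between the packing number and the fractional domination number of $G$.

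Take an optimal representation and form the Gram matrix of the vectors $u_\ell/(\sqrt\vartheta\langle e,u_\ell\rangle)$. Its diagonal is at most one, and projection onto $e$ shows that it dominates $\mathbf 1\mathbf 1^T/\vartheta$. Halve this matrix and raise its diagonal to one. The result $Q$ satisfies

$$Q_{\ell\ell}=1,\qquad Q_{ij}=0\ \text{ if }N_i\cap N_j=\emptyset,\qquad Q\succeq\frac{\mathbf 1\mathbf 1^T}{2\vartheta}+\frac I2.\tag{2}$$

### 2.3 System Structure

**Route of the masked values.** The vectors $x_\ell+b^\ell$ are added along an arbitrary tree. This route needs no secrecy.

**Route of the masks.** Worker $\ell$ sends candidate masks only to $N_\ell$. For each edge $\{i,j\}$ of $H$, we fix a *tester* in $N_i\cap N_j$. The tester evaluates

$$\phi_{ij}(s,t)=Q_{ij}\,st\,(1+s^2+t^2)^{-\eta}+\eta(s^2+t^2),\tag{3}$$

where $\eta>0$ is small. The first term is subquadratic, so $\phi_{ij}$ is bounded below.

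### 2.4 Algorithms

#### 2.4.1 Sampling a Field of Masks

Algorithm 1 is rejection sampling for a pairwise Markov random field (Besag, 1974).

> **Algorithm 1: Sampling a field**
>
> **Input:** $\Gamma\in\{\mathbb R,\mathbb Z\}$ and $\beta>0$.
>
> Run many independent trials of the following steps in parallel.
>
> 1. Worker $\ell$ draws $w_\ell\in\Gamma$ with density or mass proportional to $e^{-\beta w_\ell^2/2}$ and sends it to $N_\ell$.
> 2. The tester of $\{i,j\}$ accepts with probability $\exp(-\beta[\phi_{ij}(w_i,w_j)-\inf\phi_{ij}])$ and broadcasts its decision.
>
> **Output:** Each worker keeps its value from the first trial accepted by all testers. If there is none, abort.

#### 2.4.2 Lattice-Masked Aggregation

Define

$$\kappa_0=\min\{\vartheta d,\ d+\log(q/\vartheta)\},\qquad \kappa=\min\{\kappa_0,\ \log(1/\delta)\}.$$

Let $J\ge0$ be the least integer with $4^J\kappa\ge d+\log(q/\vartheta)$, and put

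$$r_j=\frac{192\cdot4^j\kappa}{\varepsilon},\qquad \beta_j=2^{j+2}\kappa\quad(j\ge1),\qquad \beta_0=\frac{\varepsilon}{16r_1}.\tag{4}$$

Let $\mathcal U$ be a maximal $1$-separated subset of the unit sphere. Then $|\mathcal U|\le3^d$, and every unit vector has inner product at least $1/2$ with some $u\in\mathcal U$.

> **Algorithm 2: LMA**
>
> 1. Run Algorithm 1 with $(\mathbb R,\beta_0)$ once per coordinate. Worker $\ell$ obtains $w^0_\ell\in\mathbb R^d$. If $\kappa<\kappa_0$, set $b^\ell=w^0_\ell$ and go to step 5.
> 2. For each $u\in\mathcal U$ and $1\le j\le J$, run Algorithm 1 with $(\mathbb Z,\beta_j)$. Worker $\ell$ obtains $w_\ell^{u,j}$.
> 3. For each $u\in\mathcal U$, worker $\ell$ privately draws $y_\ell^u\in\mathbb Z$ with mass proportional to $\exp(-\varepsilon r_{J+1}|y_\ell^u|/8)$.
> 4. Set $b^\ell=w_\ell^0+\sum_{u\in\mathcal U}\big(\sum_{j=1}^Jr_jw_\ell^{u,j}+r_{J+1}y_\ell^u\big)u$.
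> 5. If any run aborted, output $0$. Otherwise add the vectors $x_\ell+b^\ell$ along a tree and broadcast the result.

We take $\eta$ small enough for Lemma 1 in Appendix A to hold in every run. We use enough trials to make the total probability of aborting at most $(qn)^{-2}$.

## 3 Theoretical Analyses

We treat accuracy, security and complexity in turn. The proofs are collected in the Appendix.

### 3.1 Accuracy Analyses

#### 3.1.1 Preliminaries

Two assumptions apply throughout.

**Assumption 1 (Semi-honest workers).** Workers follow the protocol, keep everything they see, and have unlimited computing power.

**Assumption 2 (Privacy parameters).** $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/100$.

#### 3.1.2 Difficulties

**Heavy tails that still cancel.** Gaussian masks have unbounded privacy loss. Independent heavy-tailed noise repairs this, but its cost grows with $q$. We use integer fields to supply large jumps. Their total is nonzero with probability $O(e^{-\beta/(4\vartheta)})$, whatever the value of $q$.

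**Rare views.** Pure privacy must hold even when the other workers' masks are atypical, so we cannot simply truncate a Gaussian field. The damping in (3) permits rejection sampling while controlling curvature everywhere.

**Going beyond orthogonality.** An orthogonality argument gives a lower bound linear in $\vartheta$. To obtain the square, we use the boundedness of likelihood ratios. This needs a small family of vectors in which every moderately dense subset contains many pairs with one exact negative inner product.

#### 3.1.3 Upper Bound

**Theorem 1.** On every trust graph and every input, LMA has mean squared error at most

$$C\,\frac{\vartheta d}{\varepsilon^2}\min\Big\{\vartheta d,\ d+\log\frac q\vartheta,\ \log\frac1\delta\Big\}.$$

**Remark 1.** For $\delta=0$, the error is at most $C\vartheta^2d^2/\varepsilon^2$. Up to a constant, this is the error of a trusted curator with privacy budget $\varepsilon/\vartheta$.

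#### 3.1.4 Lower Bounds

We first record a baseline for all graphs, and then state the main lower bound.

**Theorem 2.** If $n\ge d/\varepsilon$, every trust graph satisfies

$$\mathcal R(G)\ge c\,\vartheta d\min\{d,\log(1/\delta)\}/\varepsilon^2.$$

**Theorem 3.** There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ and $r\ge1$ be integers, and let $p\le d$ be a power of two. There is a trust graph with at most $re^{Ckp}$ workers and $\vartheta\le11rk$ such that

$$\mathcal R(G)\ge c\,rk^2p^2/\varepsilon^2$$

whenever $n\ge kp/\varepsilon$ and $\delta\le\varepsilon e^{-kp}$.

**Remark 2.** With $r=1$, $p>d/2$ and $\delta=0$, this gives $\Omega(\vartheta^2d^2/\varepsilon^2)$, matching Remark 1.

#### 3.1.5 The Tight Rate

**Theorem 4.** Let $1\le t\le q$ and $\kappa_*=\min\{td,\ d+\log(q/t),\ \log(1/\delta)\}$. If $n\ge(d+\kappa_*)/\varepsilon$, then

$$\max\{\mathcal R(G):\ G\text{ has at most }q\text{ workers and }\vartheta\le t\}=\Theta\big(td\,\kappa_*/\varepsilon^2\big).$$

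**Remark 3.** For $\delta=0$, a union of $\lfloor t\rfloor$ cliques has error $O(td^2/\varepsilon^2)$, because each clique can act as a curator. Thus Theorems 1 and 2 are both attained. Neither can be improved by a bound that depends on the graph only through $\vartheta$ and $q$.

The next statement returns to the original model of Ghazi et al.

**Corollary 1.** Suppose that each worker holds one bit and $\delta=0$. On every trust graph, the optimal mean squared error lies between

$$\vartheta/6\qquad\text{and}\qquad C\vartheta\min\{\vartheta,\log(eq/\vartheta)\}/\varepsilon^2.$$

For every $k\ge k_0$, some graph with at most $e^{Ck}/\varepsilon$ workers has $\vartheta\le11k$ and optimal error $\Theta(k^2/\varepsilon^2)$.

### 3.2 Security Analysis

The coalition outside $N_\ell$ may learn other workers' masks, and it hears every test decision. The proof gives it all this information and studies the remaining uncertainty in $b^\ell$.

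**Theorem 5.** LMA is $(\varepsilon,\delta)$-private on $G$. If $\kappa=\kappa_0$, it is $(\varepsilon,0)$-private.

**Remark 4.** Pure privacy follows by passing a slope from one scale to the next. If the conditional log-density of $b^\ell$ were steep somewhere, each lattice field would force it to remain steep over a distance four times longer. The noise in step 3 rules this out at the last scale.

### 3.3 Complexity Analysis

Preprocessing takes two rounds and is independent of the data. It samples at most $d+3^dJ$ fields, where $J=O(\log\log(q+2))$. The data-dependent phase sends $O(qd)$ real numbers. The number of rejection trials is finite, but we prove no polynomial bound on it. The lower bounds allow unlimited communication.

## 4 Examples and Discussion

We compare the bounds for one bit per worker, $\delta=0$ and fixed $\varepsilon$.

**The grid.** Let workers trust their row and column in a $\sqrt q\times\sqrt q$ grid. The bounds of Ghazi et al. are $\Omega(1)$ and $O(\sqrt q)$. Any two trust sets meet, so $\vartheta=1$ and the error is $\Theta(1)$. In this special case, general secure computation is also available (Hirt and Maurer, 2000).

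**Bounded Lovász number.** General secure computation fails as soon as two trust sets are disjoint. Corollary 1 nevertheless shows that a family of trust graphs admits bounded error under pure privacy if and only if its Lovász numbers are bounded.

**The hard graphs.** The graphs in Corollary 1 have $\log q=\Theta(k)$, so their optimal pure error is $\Theta(\log^2q)$. With any fixed $\delta>0$, Theorem 1 gives error $O(\log q)$ on the same graphs.

## 5 Conclusion

Sending masks along a second route, and testing them where trust sets cross, gives pure privacy at a cost that does not grow with the number of workers. The cost is at most quadratic in the Lovász number, and some graphs require the square. Theorem 4 gives the full worst-case rate. We have not determined the pure error of every individual graph up to a constant, nor whether these rates can be reached with polynomial communication.

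## Appendix

### Appendix A: Proofs of Theorems 1 and 5

We need one lemma about a single field and one about sums of fields. Given no abort, the output of Algorithm 1 has density or mass proportional to $e^{-\beta E(w)}$, where

$$E(w)=\tfrac12\|w\|^2+\sum_{\{i,j\}\in H}\phi_{ij}(w_i,w_j).$$

**Lemma 1.** For all sufficiently small $\eta$, we have $\partial^2E/\partial w_\ell^2\le2$ everywhere. The total $Z=\sum_\ell w_\ell$ has mean zero and satisfies

$$\mathbb EZ^2\le3\vartheta/\beta\quad\text{if }\Gamma=\mathbb R,\qquad \mathbb EZ^2\le3e^{-\beta/(4\vartheta)}\quad\text{if }\Gamma=\mathbb Z\text{ and }\beta\ge4\vartheta.$$

*Proof.* Take $\eta\le1/(9q^2)$. With $D=1+s^2+t^2$,

$$\big|\partial_s^2(stD^{-\eta})\big|=\big|-6\eta stD^{-\eta-1}+4\eta(1+\eta)s^3tD^{-\eta-2}\big|\le7\eta.$$

Since $|Q_{ij}|\le1$, the second derivative of $E$ in any coordinate is at most $1+9q\eta\le2$.

Next let $D_{ij}=1+w_i^2+w_j^2$ and $D_*=1+\|w\|^2$. We have

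$$0\le D_{ij}^{-\eta}-D_*^{-\eta}\le\eta\log(D_*/D_{ij})\le\eta D_*/D_{ij},\qquad |w_iw_j|\le D_{ij}/2.$$

Together with $Q\succeq I/2$, this gives

$$E(w)\ge\tfrac12(1-D_*^{-\eta})\|w\|^2+\tfrac12D_*^{-\eta}w^TQw-\tfrac14\eta q^2D_*\ge\tfrac15\|w\|^2-1.$$

Thus all moments exist, and $\mathbb EZ=0$ because $E$ is even. As $\eta\to0$, $E(w)$ tends to $w^TQw/2$. By dominated convergence, it suffices to prove the bounds with constants below $3$ for this limiting energy.

For $\Gamma=\mathbb R$, the limiting variance is $\mathbf 1^TQ^{-1}\mathbf 1/\beta$. Evaluating (2) at the vector $Q^{-1}\mathbf 1$ bounds it by $2\vartheta/\beta$.

For $\Gamma=\mathbb Z$, write $Q=\mathbf 1\mathbf 1^T/(2\vartheta)+Q'$ with $Q'\succ0$, and put $a=\beta/(4\vartheta)$. The weight of the event $Z=z$ is

$$e^{-az^2}\sum_{w:\ \mathbf 1^Tw=z}e^{-\beta w^TQ'w/2}.$$

The sum runs over a translate of the lattice $\{w\in\mathbb Z^q:\mathbf 1^Tw=0\}$. A centered Gaussian gives a translate of a lattice no more mass than the lattice itself (Banaszczyk, 1993). Within the span this follows from Poisson summation, and a $Q'$-orthogonal shift only lowers the mass. Hence $\Pr(Z=z)\le e^{-az^2}$. For $a\ge1$, we get $\mathbb EZ^2\le\sum_zz^2e^{-az^2}\le2.5e^{-a}$. ∎

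**Lemma 2.** Let $g:\mathbb R^d\to\mathbb R$ be such that $g(z)+\beta_0\|z\|^2$ is convex. Suppose that for all $z$, all $u\in\mathcal U$ and $1\le j\le J$,

$$g(z+r_ju)+g(z-r_ju)-2g(z)\ge-2\beta_j,\tag{5}$$

$$g(z+r_{J+1}u)-g(z)\le\varepsilon r_{J+1}/8.\tag{6}$$

Then $g$ is $(\varepsilon/2)$-Lipschitz.

*Proof.* Fix $z$. Convexity gives a vector $\xi$ such that

$$g(z+h)\ge g(z)+\langle\xi,h\rangle-\beta_0\|h\|^2\quad\text{for all }h.\tag{7}$$

Fix $u\in\mathcal U$ and let $s_j=(g(z+r_ju)-g(z))/r_j$. By (4) and (7), $s_1\ge\langle\xi,u\rangle-\varepsilon/16$.

A step of length $r_{j+1}$ consists of four steps of length $r_j$. By (5), each increment is at least the preceding one minus $2\beta_j$. Therefore

$$s_{j+1}\ge s_j-3\beta_j/r_j=s_j-2^{-j}\varepsilon/16.$$

Since (6) gives $s_{J+1}\le\varepsilon/8$, we obtain $\langle\xi,u\rangle\le\varepsilon/4$. This holds for every $u\in\mathcal U$, so $\|\xi\|\le\varepsilon/2$.

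Now apply (7) along $m$ equal pieces of a segment. This yields $g(z+h)\ge g(z)-\varepsilon\|h\|/2-\beta_0\|h\|^2/m$. Let $m\to\infty$. ∎

**Proof of Theorem 5.** Fix $\ell$. Let $\mathcal I$ consist of:

- the data, candidates and step 3 variables of all other workers;
- all test decisions;
- the test coins for edges not containing $\ell$.

The law of $\mathcal I$ does not depend on the data of $\ell$. The candidates of $\ell$ are sent only to $N_\ell$, which contains the testers of all edges at $\ell$. Hence the outside view is a function of $\mathcal I$ and $x_\ell+b^\ell$. After an abort it is a function of $\mathcal I$ alone.

Condition on a value of $\mathcal I$ without an abort. The scalar variables forming $b^\ell$ are then independent. By Lemma 1, the variable from a field with parameter $\beta$ has density or mass $e^{-U}$ with $U''\le2\beta$.

Let $\mu$ be the conditional density of $b^\ell$ and let $g=\log\mu$. The density $\mu$ is a mixture of translates of the density of $w_\ell^0$. Each translate becomes log-convex on multiplication by $e^{\beta_0\|z\|^2}$, and sums preserve log-convexity. So $g+\beta_0\|\cdot\|^2$ is convex. It is finite everywhere because $\mu$ is positive and integrable.

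Suppose that $\kappa=\kappa_0$. Put $h=r_ju$ and write $\mu(z)=\sum_m\pi(m)\widetilde\mu(z-mh)$. Here $\pi$ is the law of $w_\ell^{u,j}$ and $\widetilde\mu$ is the density of the remaining terms. Since $\pi(m+1)\pi(m-1)\ge e^{-2\beta_j}\pi(m)^2$, Cauchy–Schwarz gives

$$\mu(z+h)\mu(z-h)\ge\Big(\sum_m\sqrt{\pi(m+1)\pi(m-1)}\ \widetilde\mu(z-mh)\Big)^2\ge e^{-2\beta_j}\mu(z)^2.$$

This is (5). Isolating $y_\ell^u$ in the same way gives (6), because its law satisfies $\pi(m+1)\le e^{\varepsilon r_{J+1}/8}\pi(m)$. Replacing a record moves $x_\ell$ by at most $2$, so Lemma 2 proves pure privacy.

Suppose instead that $\kappa=\log(1/\delta)<\kappa_0$. For $\alpha>1$, convexity gives

$$\alpha g(z-h)-(\alpha-1)g(z)\le g(z-\alpha h)+\alpha(\alpha-1)\beta_0\|h\|^2.$$

Exponentiate and integrate. For $\|h\|\le2$, the Rényi divergence of order $\alpha$ between $\mu(\cdot-h)$ and $\mu$ is at most $\rho\alpha$, with $\rho=4\beta_0$. Such a bound for all $\alpha>1$ implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy (Bun and Steinke, 2016). Since $\rho\le\varepsilon^2/(16\kappa)$, the first parameter is at most $\varepsilon$. ∎

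**Proof of Theorem 1.** Aborts contribute at most $1$ to the error. Given no abort, the fields and the step 3 variables are independent and centered, so their contributions add.

The real fields contribute at most $3\vartheta d/\beta_0=O(\vartheta d\kappa/\varepsilon^2)$.

Integer fields occur only when $\kappa=\vartheta d$. In that case $\beta_j/(4\vartheta)=2^jd$, and they contribute at most

$$3^d\sum_{j\ge1}3r_j^2e^{-2^jd}\le9\sum_{j\ge1}r_j^2e^{-2^j}=O(\kappa^2/\varepsilon^2)=O(\vartheta d\kappa/\varepsilon^2).$$

For step 3, put $a=\varepsilon r_{J+1}/8\ge96(d+\log(q/\vartheta))$. Each $y_\ell^u$ has variance at most $3e^{-a}$. The total contribution is at most

$$192\,q\,3^da^2e^{-a}/\varepsilon^2\le Cq\,3^de^{-a/2}/\varepsilon^2\le C\vartheta/\varepsilon^2.\qquad∎$$

### Appendix B: Proof of Theorem 2

In the lower bounds, the workers receive independent datasets with finite support. Each dataset is determined by its sum $X_\ell$.

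For $A\subseteq N$, let $\mathcal F(A,N)$ be generated by the broadcasts, the messages with an endpoint outside $N$, and the data outside $A$. Write $\mathcal F_\ell=\mathcal F(\{\ell\},N_\ell)$. The next lemma applies the usual product property of transcripts (see McGregor et al., 2010).

**Lemma 3.** If $A\subseteq N$, $A'\subseteq N'$ and $N\cap N'=\emptyset$, then the conditional law of $X_A$ given $\mathcal F(A,N)$ is $\mathcal F(A',N')$-measurable.

*Proof.* Let $\Pi$ contain the broadcasts and the messages between $N$ and its complement. Given $\Pi$, the data and coins on the two sides are independent. This follows by induction, since each new message of $\Pi$ is a function of the earlier ones and of one side's data and coins.

The stated conditional law therefore depends only on $\Pi$ and $X_{N\setminus A}$. Every private message in $\Pi$ has an endpoint in $N$, hence outside $N'$. Also, $N\setminus A$ is disjoint from $A'$. ∎

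We also use group privacy. If all datasets of worker $\ell$ differ only in $L$ fixed positions, then for $B\in\mathcal F_\ell$ and all $z,z'$ in the support,

$$\Pr(B\mid X_\ell=z)\le e^{\varepsilon L}\Pr(B\mid X_\ell=z')+\delta_L,\qquad\delta_L=Le^{\varepsilon L}\delta.\tag{8}$$

**Proof of Theorem 2.** Let $p=\min\{d,\lfloor\frac14\log(\varepsilon/\delta)\rfloor\}$ and $L=\lfloor p/\varepsilon\rfloor$. By Assumption 2, $p\ge1$ and $p\ge c\min\{d,\log(1/\delta)\}$.

First consider $p$ coordinates and $L$ records per worker. We begin with a packing argument in the style of Hardt and Talwar (2010). By volume, the ball of radius $L$ contains $4^p$ points at mutual distance at least $L/4$. Let $X_\ell$ be uniform on them, with each of the $L$ records equal to $X_\ell/L$.

By (8), an $\mathcal F_\ell$-measurable guess of $X_\ell$ is correct with probability at most $(e/4)^p+pe^{-3p}\le3/4$. Consequently

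$$a_\ell=X_\ell-\mathbb E[X_\ell\mid\mathcal F_\ell]\quad\text{satisfies}\quad\mathbb E\|a_\ell\|^2\ge\tfrac14(L/8)^2.$$

If $N_i\cap N_j=\emptyset$, then $a_j$ is $\mathcal F_i$-measurable by Lemma 3, so $\mathbb E\langle a_i,a_j\rangle=0$. After normalization in $L^2$, the $a_\ell$ form an orthonormal representation of $H$.

Let $Y=\widehat S-\sum_\ell X_\ell$, which we may assume is square-integrable. Since $Y+X_\ell$ is $\mathcal F_\ell$-measurable, $\mathbb E\langle Y,a_\ell\rangle=-\mathbb E\|a_\ell\|^2$. Using the normalized $Y$ as the unit vector in (1) gives

$$\mathbb E\|Y\|^2\ge\vartheta\min_\ell\mathbb E\|a_\ell\|^2.\tag{9}$$

The right side is at least $c\vartheta p^2/\varepsilon^2$.

Finally, use independent copies of this prior on $\lfloor d/p\rfloor$ disjoint groups of coordinates and records. Apply (9) to each group, conditionally on the others, and add the bounds. ∎

### Appendix C: Proof of Theorem 3

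The graph is a variant of the exact-inner-product graphs of Frankl and Rödl (1987). We shrink it by sampling, as Feige et al. (2004) did for vector colorings. Throughout, write

$$p=2^I,\qquad\Lambda=kp,\qquad\gamma=\tfrac14e^{-10p}.$$

We use two-function hypercontractivity (O'Donnell, 2014) and its reverse form, due to Borell (see Mossel et al., 2006). Let $u,v$ be independent and uniform in $\{\pm1\}^m$, and put $P_\tau(u,v)=\prod_i(1+\tau u_iv_i)$. For $f,g\ge0$ and $|\tau|\le\rho<1$,

$$\|f\|_{1-\rho}\|g\|_{1-\rho}\le\mathbb E[P_\tau(u,v)f(u)g(v)]\le\|f\|_{1+\rho}\|g\|_{1+\rho}.\tag{10}$$

Negative $\tau$ reduces to positive $\tau$ by reflecting $g$.

**Lemma 4.** For $k\ge4$, there are a finite set $\Omega$, vectors $\psi(u)$ with $\|\psi(u)\|^2\le10$, and a kernel $W:\Omega^2\to[0,e^{C\Lambda}]$ with the following properties, where $u,v$ are independent and uniform.

1. If $W(u,v)>0$, then $\langle\psi(u),\psi(v)\rangle=-1/k$.
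2. $\mathbb EW\le1$.
3. $\mathbb E[W(u,v)f(u)g(v)]\ge\gamma\,\mathbb Ef\,\mathbb Eg-pe^{-\Lambda}$ for all $f,g:\Omega\to[0,1]$.

*Proof.* Call a nonnegative kernel $V$ *$\alpha$-mixing* if $\mathbb EV\le1$ and

$$\mathbb E[Vfg]\ge\alpha\,\mathbb Ef\,\mathbb Eg-e^{-\Lambda}$$

for all $[0,1]$-valued $f,g$. For $\alpha\le1$, it suffices to check the case where both $a=\mathbb Ef$ and $b=\mathbb Eg$ are at least $e^{-\Lambda}$. We build two kinds of blocks and then combine them.

*Approximate blocks.* Let $\rho\le1/4$, $\rho\Lambda\ge1$, $|\tau|\le\rho$ and $m=320\Lambda/\rho$. Let $V$ be $P_\tau$ restricted to the window $|\langle u,v\rangle/m-\tau|\le\rho/4$. On this window, $V\le e^{\tau\langle u,v\rangle}\le e^{400\rho\Lambda}$.

By (10), for every $|\tau'|\le2\rho$,

$$\mathbb E[P_\tau fg]\ge(ab)^{1/(1-\rho)}\ge ab\,e^{-4\rho\Lambda},\qquad\mathbb E[P_{\tau'}fg]\le(ab)^{1/(1+2\rho)}\le ab\,e^{4\rho\Lambda}.$$

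Above the window, take $\tau'=\tau+\rho/4$. The ratio $P_\tau/P_{\tau'}$ decreases with $\langle u,v\rangle$. At $\langle u,v\rangle=\tau'm$, it equals $e^{-mD}$, where $D$ is the relative entropy of a sign with mean $\tau'$ from one with mean $\tau$. Pinsker's inequality gives $D\ge\rho^2/32$, so the ratio is at most $e^{-10\rho\Lambda}$ above the window. The same argument applies below it. Hence

$$\mathbb E[Vfg]\ge ab\,(e^{-4\rho\Lambda}-2e^{-6\rho\Lambda})\ge ab\,e^{-5\rho\Lambda},$$

and $V$ is $e^{-5\rho\Lambda}$-mixing.

*An exact block.* Put $\nu=320kp^2$ and $M=\lceil8\Lambda e^\Lambda\rceil$. A point of this block is a string of $8\Lambda$ symbols from $[M]\times\mathbb Z_{4\nu}$. Call the two parts of a symbol its label and its phase.

Let $\chi_h$ be the cyclic shift by $h$ of the unit vector with $2\nu$ equal positive entries followed by their negatives. Then $\langle\chi_0,\chi_h\rangle=1-h/\nu$ for $0\le h\le2\nu$. Map a symbol $(x,h)$ to $\Lambda^{-1/2}e_x\otimes\chi_h$, where $e_x$ is a standard basis vector. Concatenating over positions gives a vector of squared norm $8$.

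Fix a multiple $\tau=1-h/\nu$ of $1/\nu$ in $[-1,1]$. Draw $u$ uniformly and choose a position $i$ uniformly. Let $v_i$ be $u_i$ with its phase shifted by $h$, and draw the other symbols of $v$ independently. Discard the pair if the labels agree at any other position. Let $V$ be the density of the resulting subprobability measure. Then $V\le4\nu M$, and the inner product is exactly $\tau/\Lambda$ on its support.

Let $f_i,g_i$ be the marginals at position $i$ of the densities $f/a$ and $g/b$. Each full density has relative entropy at most $\Lambda$ from uniform. By superadditivity of relative entropy and Pinsker's inequality, the average total variation distance of its marginals from uniform is at most $1/4$.

Let $g_i^h$ be $g_i$ with the phase shift applied. The average of $\mathbb E\min(f_i,g_i^h)$ is then at least $1/2$. By Jensen's inequality, the average of $\mathbb E[f_ig_i^h]$ is at least $1/4$. Discarding removes probability at most $8\Lambda/M\le e^{-\Lambda}$. Thus $V$ is $\frac14$-mixing.

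*Combining the blocks.* Use approximate blocks $j=0,\dots,I-1$ with $\rho_j=2^{-j}/k$ and $m_j=320\Lambda/\rho_j$, followed by the exact block. Map the bits $u^j$ of block $j$ to $(2^{-j}/m_j)^{1/2}u^j$, and let $\psi$ concatenate all block vectors. Its squared norm is at most $2+8$.

Each block corrects the error left by its predecessors. Define

$$R_0=-1/k,\qquad R_{j+1}=R_j-2^{-j}\langle u^j,v^j\rangle/m_j.$$

In block $j$, use the kernel with $\tau=2^jR_j$. As long as the preceding kernels are nonzero, induction gives $|R_j|\le4^{-j}/k$, so $|\tau|\le\rho_j$ as required. The number $\Lambda R_I$ lies in $[-1,1]$ and is a multiple of $1/\nu$. Use it as $\tau$ in the exact block.

Let $W$ be the product of these kernels, set to zero as soon as one factor vanishes. Property 1 holds by construction, and $W\le4\nu Me^{800p}\le e^{C\Lambda}$.

Now integrate out the blocks from last to first. This proves property 2. It also shows that the mixing factors multiply, while each block adds an error of at most $e^{-\Lambda}$. Since $\sum_j5\rho_j\Lambda\le10p$ and $I+1\le p$, property 3 follows. ∎

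The next lemma is a one-sided sampling bound of the kind studied by Alon et al. (2003). We write $\operatorname{Avg}$ for the average over ordered pairs $i\ne j$.

**Lemma 5.** Let $|F|\le R$ on $\Omega^2$, and suppose that $\mathbb E[F(u,v)f(u)g(v)]\le\omega$ for all $[0,1]$-valued $f,g$. For even $s$ and independent uniform $u_1,\dots,u_s$,

$$\mathbb E\max_{f\in[0,1]^s}\operatorname{Avg}F(u_i,u_j)f_if_j\le\omega+6R/\sqrt s.$$

*Proof.* For probability measures $\lambda,\mu$, let

$$\Phi(\lambda,\mu)=\max_{f,g}\mathbb E_{\lambda\times\mu}[Ffg]=\max_f\mathbb E_{v\sim\mu}\big(\mathbb E_{u\sim\lambda}F(u,v)f(u)\big)_+.$$

Average over balanced bipartitions of the indices. This bounds the left side of the lemma by $\mathbb E\Phi(\widehat\lambda,\widehat\mu)$, where the two empirical measures are independent and have $m=s/2$ samples each.

Let $\sigma_j$ be independent random signs. Symmetrization and the contraction inequality for the $1$-Lipschitz map $x\mapsto x_+$ (Ledoux and Talagrand, 1991) give

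$$\mathbb E\Phi(\lambda,\widehat\mu)-\Phi(\lambda,\mu)\le2\,\mathbb E_{u\sim\lambda}\mathbb E\Big|\frac1m\sum_j\sigma_jF(u,v_j)\Big|\le\frac{2R}{\sqrt m}.$$

Apply this once on each side. ∎

**Proof of Theorem 3.**

*The graph.* Apply Lemma 5 to $F=\gamma-W$, with $R=e^{C\Lambda}$ and $\omega=pe^{-\Lambda}$. Let $s$ be the least even integer with $\sqrt s\ge6Re^\Lambda$, and write $W_{ij}=W(u_i,u_j)$.

By Markov's inequality, some sample has $\operatorname{Avg}W_{ij}\le3$ and makes the maximum in Lemma 5 at most $6pe^{-\Lambda}$. Fix this sample, and put

$$P=2^{24p},\qquad K=2P^2e^{\Lambda/4}.$$

A vector $f\in[0,K]^s$ with mean $\bar f$ satisfies $\operatorname{Avg}f_if_j\ge\bar f^2-K^2/(s-1)$. Therefore, when $k_0$ is large enough,

$$\operatorname{Avg}W_{ij}f_if_j\ge\gamma\bar f^2-7pe^{-\Lambda}K^2\ge\gamma\big(\bar f^2-\tfrac18\big).\tag{11}$$

Create data workers $1,\dots,s$. For every pair $i\le j$ with $\langle\psi(u_i),\psi(u_j)\rangle\ne-1/k$, create a helper adjacent to $i$ and $j$. Join all helpers to each other. Then $W_{ij}>0$ implies $N_i\cap N_j=\emptyset$, and each helper's trust set meets every trust set. There are at most $s+s^2\le e^{C\Lambda}$ workers.

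Represent data worker $i$ by the normalization of $(\psi(u_i),k^{-1/2})$, and each helper by $e=(0,1)$. By (1), $\vartheta\le10k+1\le11k$.

Let $G$ consist of $r$ disjoint copies of this graph. Place their representations in orthogonal spaces and use the normalized sum of their vectors $e$. This gives $\vartheta\le11rk$.

*The prior.* Work in $p$ coordinates and put $L=\lfloor\Lambda/(4\varepsilon)\rfloor$. By volume, the ball of radius $L$ contains a set $\mathcal Z$ of $P$ points at mutual distance at least $2^{-25}L$. Realize $z\in\mathcal Z$ by $L$ records equal to $z/L$. If $p=1$, choose instead integers in $[0,L]$ and realize them by $L$ bits. This is possible because $L\ge2^{24}$ for large $k_0$.

All other records, including those of the helpers, are zero. Independently for each data worker, let $X_i$ be uniform on $\mathcal Z$ with probability $1/P$, and zero otherwise. The assumption on $\delta$ gives $\delta_L\le1/16$ for large $k_0$.

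*One copy.* Fix a copy, let $S$ be its sum, and let $\widetilde S$ be any estimate that is $\mathcal F_i$-measurable for all its data workers. Put $Y=\widetilde S-S$, and let $B$ be the open ball of radius $2^{-26}L$ about zero. We claim that

$$\Pr(Y\in B)<3/4.\tag{12}$$

Suppose not. The balls $z+B$ for $z\in\mathcal Z$ are disjoint, so we can fix $z\in\mathcal Z$ with $\Pr(Y\in z+B)\le1/P$.

Let $\pi_i=\Pr(X_i=z\mid\mathcal F_i)$ and $D_i=\{\pi_i<1/K\}$. Since $\Pr(X_i=z)\ge P^{-2}$,

$$\Pr(D_i\mid X_i=z)\le P^2\Pr(D_i)/K=\tfrac12e^{-\Lambda/4}\Pr(D_i).$$

By (8), $\Pr(D_i)\le\frac12\Pr(D_i)+\delta_L$, so $\Pr(D_i)\le1/8$. Define

$$h_i=\frac{\mathbf 1\{X_i=z\}}{\pi_i}\ \text{ outside }D_i,\qquad h_i=0\ \text{ on }D_i,\qquad f_i=h_i\,\mathbf 1\{Y+z\in B\}.$$

Then $0\le f_i\le K$ and $\mathbb E[h_i\mid\mathcal F_i]=\mathbf 1_{D_i^c}$.

The variable $Y+X_i$ is $\mathcal F_i$-measurable, and it equals $Y+z$ wherever $h_i\ne0$. Hence

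$$\mathbb Ef_i=\Pr(Y+X_i\in B,\ D_i^c)\ge\tfrac34-\tfrac1P-\tfrac18\ge\tfrac12.\tag{13}$$

If $W_{ij}>0$, then $h_j$ is $\mathcal F_i$-measurable by Lemma 3. Conditioning first on $\mathcal F_i$ and then on $\mathcal F_j$ gives

$$\begin{aligned}\mathbb E[f_if_j]&\le\mathbb E\big[h_j\mathbf 1\{Y+X_i\in B\}\big]\\&=\mathbb E\big[h_j\mathbf 1\{Y+X_i+X_j-z\in B\}\big]\\&\le\Pr(Y+X_i+X_j\in z+B)\le3/P.\end{aligned}\tag{14}$$

Take expectations in (11), and use (13), (14) and Jensen's inequality. We obtain $9/P\ge\gamma/8$, that is, $2^{24p}\le288e^{10p}$. This is false for every $p\ge1$. Thus (12) holds, and $\mathbb E\|\widetilde S-S\|^2\ge cL^2$.

*All copies.* Let $A_m$ be the vertex set of copy $m$ and $S_m$ its sum. Put

$$a_m=S_m-\mathbb E[S_m\mid\mathcal F(A_m,A_m)].$$

For $i\in A_m$, we have $\mathcal F(A_m,A_m)\subseteq\mathcal F_i$. The preceding bound therefore gives $\mathbb E\|a_m\|^2\ge cL^2$.

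By Lemma 3, the $a_m$ are pairwise orthogonal in $L^2$. The total error has inner product $-\mathbb E\|a_m\|^2$ with $a_m$. Bessel's inequality now gives

$$\mathbb E\Big\|\widehat S-\sum_mS_m\Big\|^2\ge\sum_m\mathbb E\|a_m\|^2\ge c\,rk^2p^2/\varepsilon^2.\qquad∎$$

### Appendix D: Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** The bound in Theorem 1 is nondecreasing in $q$ and in $\vartheta\in[1,q]$. With Theorem 5, this proves the upper bound.

For the lower bound, choose $c_1\le1/22$ with $Cc_1\le1/2$, where $C$ is the constant in Theorem 3. Then choose $C_1\ge2$ with $c_1C_1\ge k_0+1$.

If $\kappa_*\le C_1d$, apply Theorem 2 to the edgeless graph on $\lfloor t\rfloor$ workers. Its Lovász number is $\lfloor t\rfloor$, and $\min\{d,\log(1/\delta)\}\ge\kappa_*/C_1$.

Otherwise, let $p$ be the largest power of two not exceeding $d$, and put

$$k=\lfloor c_1\kappa_*/p\rfloor,\qquad r=\lfloor t/(11k)\rfloor.$$

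Then $k_0\le k\le t/11$, so $r\ge t/(22k)$. Since $d\le\kappa_*/2$, we have $\kappa_*/2\le\log(q/t)$, and hence $re^{Ckp}\le te^{\kappa_*/2}\le q$. Assumption 2 gives $kp\le\frac12\log(1/\delta)\le\log(\varepsilon/\delta)$. Theorem 3 applies and yields error at least $c\,rk^2p^2/\varepsilon^2=\Omega(td\kappa_*/\varepsilon^2)$. ∎

**Proof of Corollary 1.** The upper bound follows from Theorems 1 and 5 with $d=n=1$.

For the lower bound on every graph, take independent uniform bits. Pure privacy gives $\operatorname{Var}(X_\ell\mid\mathcal F_\ell)\ge e^\varepsilon/(1+e^\varepsilon)^2\ge1/6$. The derivation of (9) then gives error at least $\vartheta/6$.

For the last claim, take the graph of Theorem 3 with $r=p=1$. Replace each data worker by $L$ mutually adjacent twins with the same helpers. The Lovász number remains at most $11k$, since twins can share a vector. The number of workers is at most $e^{Ck}/\varepsilon$. A protocol on the new graph gives one on the old graph, with each data worker simulating its twins. The proof of Theorem 3 for $p=1$ uses only binary records, so its lower bound applies. ∎
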